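\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{D-1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}

\title{The Price of Convexity in Recovering\\ the Most Significant Subspace among Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data drawn from several $d$-dimensional subspaces of $\R^D$, of total weight $\tau$, and from uniform outliers of weight $1-\tau$. Lerman and Zhang showed that a subspace that outweighs all the others together is recovered by a non-convex $\ell_p$ minimization for every $\tau>0$. They conjectured that the known convex relaxations cannot do the same. We prove an obstruction that applies to all convex energies. If the minimizer of the expected energy determines this subspace, through any rounding procedure, then the number of variables is at least of order $\log(1/\tau)/\log\log(1/\tau)$. We construct a convex energy with this order of variables that recovers the subspace exactly with overwhelming probability, so the bound is sharp. We also find the threshold for relaxations over the convex hull of the orthogonal projectors. If the other subspaces together have $r$ times the weight of the main one, then the smallest $\tau$ at which such a relaxation can be tight is of order $r^{D-d}$ as $r\to0$. A reversed Huber loss attains this order.
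\end{abstract}

\section{Introduction}

Robust subspace recovery asks for a low-dimensional subspace that contains part of a data set $\mathcal X\subset\R^D$ whose other points are outliers. A basic estimator minimizes
\begin{equation}\label{eq:lp}
\sum_{x\in\mathcal X}\dist(x,L)^p
\end{equation}
over the $d$-dimensional linear subspaces $L$. Lerman and Zhang~\cite{LZ} studied it for data sampled from several subspaces together with spherically symmetric outliers. They call a subspace \emph{most significant} if its weight exceeds the total weight of the other subspaces. For $0<p\le1$ they proved that this subspace minimizes~\eqref{eq:lp} with overwhelming probability, however close to $1$ the fraction of outliers is.

This minimization is not convex, and one would like to have the same theorem for a convex program. Lerman and Zhang conjectured that the available relaxations cannot tolerate every fraction of outliers~\cite[\S1.2]{LZ}. They also left open how these relaxations behave with several subspaces, and asked what the non-convex energy gains over them~\cite[\S4]{LZ}. Here we determine how much of their theorem can be obtained by convex minimization.

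\subsection{Convex Energies and their Difference from the $\ell_p$ Energy}

A \emph{convex energy in $n$ variables} consists of a compact convex set $\cC\subset\R^n$ and a bounded Borel function $\ell:\Sph\times\cC\to\R$ such that the functions $\ell(x,\cdot)$ are convex and uniformly Lipschitz. The estimator minimizes the average of $\ell(x,z)$ over the data and then rounds the minimizer $z$ to a subspace. Regularizers can be absorbed into $\ell$. Variables attached to a single data point can be minimized out, so they are not counted in $n$. The main example is REAPER~\cite{LMTZ}, which uses $\ell(x,P)=\|x-Px\|$ on the convex hull of the rank $d$ orthogonal projectors,
\[
\cF=\{P=P^T:\ 0\preceq P\preceq I,\ \tr P=d\}.
\]

Uniform outliers do no harm to~\eqref{eq:lp} because their expected contribution is the same for all subspaces. On $\cF$ this contribution is a non-constant convex function, which pulls the minimizer toward the center. One can push back by adding a large multiple of the least squares energy, but this increases the pull of the other subspaces. We will show that no loss, and no lifting to a space of bounded dimension, avoids this conflict.

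\subsection{Background and Related Work}

The standard convex methods are Outlier Pursuit~\cite{XCS,MT}, GMS~\cite{ZL} and REAPER~\cite{LMTZ}; see~\cite{LM} for a survey. Their published guarantees bound the fraction of outliers in terms of $d$ and $D$. For a single subspace, non-convex descent methods tolerate any fixed fraction of symmetric outliers~\cite{MZL}, and even a number of outliers that is quadratic in the number of inliers~\cite{Zhu}.

The known negative results are of different kinds from ours. Hardt and Moitra~\cite{HM} proved conditional hardness for worst-case data. The sharp transition in~\cite{LZ26} concerns one estimator, that of Tyler. The closest barrier that we know for a whole class of convex estimators is due to Compton and Schramm~\cite[Theorem 4.6]{CS}. In linear regression with $N$ samples in dimension $d$, they show that a convex function of the residual needs order $\sqrt{Nd}$ noiseless samples for exact recovery. That barrier disappears for a fixed fraction of inliers as $N\to\infty$, and it does not allow extra variables. Ours holds at infinite sample size and for arbitrary liftings.

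The number of variables that a convex energy needs is studied in learning theory as convex calibration dimension~\cite{RA} or convex elicitation complexity~\cite{FFW}; see~\cite{NWKF} for the mode under a majority assumption. The lower bounds of~\cite{RA,FFW} observe that optimality of a given point imposes only $n$ linear equations on the distribution. We use this observation in Lemma~\ref{lem:linear}. Alone it cannot give a bound that grows as $\tau\to0$, since the non-convex energy~\eqref{eq:lp} also has first-order conditions in a fixed number of variables. Our proof compares the minimizers of many different mixtures.

Several other ingredients are borrowed. The stable points of \S\ref{sec:stable} are modeled on Ekeland's principle~\cite{Ek}. The schemes of \S\ref{sec:upper} are statistical query algorithms~\cite{Ke} with exact answers, and their trimming step resembles~\cite{CJN}. The reversed Huber function was proposed as a penalty by Owen~\cite{Ow}, and Lemma~\ref{lem:slice} uses the rank argument of Pataki~\cite{Pa}.

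\subsection{Basic Conventions and Notation}

We fix $1\le d<D$ and put $m=D-d$. The Grassmannian of $d$-dimensional subspaces is $G$, and $\gamma$ is its rotation-invariant probability measure. The $D\times D$ projector onto $L$ is $P_L$, and distances in $G$ are measured by $\|P_L-P_M\|_F$. We write $\sigma(f)$ for $\int f\,d\sigma$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-N/C}$, where $N$ is the sample size and $C$ does not depend on $N$.

\subsection{Setting of This Paper}

Let $\mu_0$ be uniform on $\Sph$ and let $\mu_L$ be uniform on $\Sph\cap L$. For a probability measure $\nu$ on $G$, put $\mu_\nu=\int\mu_M\,d\nu(M)$. Note that $\mu_0=\mu_\gamma$. The noiseless model of~\cite{LZ} is
\[
\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_{L_i^*}.
\]
For $0<\tau\le1$ and $0<r<1$, we denote by $\cH(\tau,r)$ the set of these probability measures, with any $K\ge1$, for which
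\[
\alpha_0=1-\tau\qquad\text{and}\qquad\sum_{i=2}^K\alpha_i\le r\alpha_1.
\]
Then $L_1^*$ is most significant. We call the other subspaces \emph{minor} and write $P_*=P_{L_1^*}$. By~\cite[Theorem 1.1]{LZ}, minimizing~\eqref{eq:lp} with $p\le1$ recovers $L_1^*$ w.o.p.\ in every class $\cH(\tau,r)$.

\subsection{Mathematical Problems of This Paper}

The \emph{expected energy} is $\E_\mu\ell(x,z)$. The \emph{empirical energy} is $\E_{\mu_N}\ell(x,z)$, where $\mu_N$ is the empirical measure of $N$ independent samples from $\mu$.

A convex energy \emph{recovers} $\cH(\tau,r)$ if some map $\cC\to G$ sends every minimizer of the expected energy of every $\mu\in\cH(\tau,r)$ to the corresponding $L_1^*$. The energy and the map may depend on $\tau$ and $r$, and the map need not be continuous or computable. Our first problem is to find the least number $n^*(\tau,r)$ of variables of such an energy.

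A convex energy on $\cF$ is \emph{tight} for $\mu$ if $P_*$ is the unique minimizer of its expected energy. Our second problem is to find the $\tau$ and $r$ for which some energy is tight throughout $\cH(\tau,r)$.

\subsection{Main Theorems}

When $\tau$ is small, one point is optimal for a whole continuum of different most significant subspaces.

\begin{theorem}\label{thm:lower}
Let $\ell$ be a convex energy in $n$ variables, let $0<r<1$, and assume that
\begin{equation}\label{eq:tau}
\tau\le r^{4n}(16n)^{-16n}.
\end{equation}
Then there are a point $z^*\in\cC$ and a set $B\subseteq G$ with $\gamma(B)\ge r^{2n}(16n)^{-8n}$ such that the following holds. For every $L\in B$ there is $\mu\in\cH(\tau,r)$, with $L_1^*=L$ and $K\le n+2$, whose expected energy is minimized by $z^*$. In particular, $\ell$ does not recover $\cH(\tau,r)$.
\end{theorem}

The rate $n^{-O(n)}$ in~\eqref{eq:tau} is the true one. The matching construction is exact for finite samples, needs no rounding, and uses only a lower bound on $1-\alpha_0$.

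\begin{theorem}\label{thm:upper}
Let $0<r<1$ and $0<\tau\le1/100$. There is a convex energy in at most
\[
C(D,r)\,\frac{\log(1/\tau)}{\log\log(1/\tau)}
\]
variables, whose last block of variables is a matrix $P\in\cF$, with the following property. For every $t\in[\tau,1]$ and $\mu\in\cH(t,r)$, every minimizer of the expected energy has $P=P_*$, and w.o.p.\ so does every minimizer of the empirical energy.
\end{theorem}

Thus, for fixed $D$, $d$ and $r$,
\begin{equation}\label{eq:order}
n^*(\tau,r)\asymp\frac{\log(1/\tau)}{\log\log(1/\tau)}\qquad\text{as }\tau\to0.
\end{equation}

For tight relaxations over $\cF$, the obstruction appears much earlier and needs only two subspaces.

\begin{theorem}\label{thm:fantope}
There are positive constants $c_D$ and $C_D$ such that the following hold.
\begin{enumerate}
\item[(a)] If a convex energy on $\cF$ is tight for all $\mu\in\cH(\tau,r)$ with $K\le2$, then $\tau\ge c_D\,r^{D-d}$.
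\item[(b)] Let $r\le1/(10\sqrt d)$ and $\tau\ge8\mu_0\{x:\dist(x,L)<5r\}$, where $L\in G$ is arbitrary. The latter holds if $\tau\ge C_D\,r^{D-d}$. Then
\begin{equation}\label{eq:berhu}
\ell(x,P)=\max\big\{5r\|x-Px\|,\ x^T(I-P)x\big\}
\end{equation}
is tight for every $\mu\in\cH(\tau,r)$, and w.o.p.\ $P_*$ is the unique minimizer of its empirical energy.
\end{enumerate}
\end{theorem}

\subsection{Relevance of Theory}

The energy~\eqref{eq:lp} has $d(D-d)$ variables and works for all $\tau$. By~\eqref{eq:order}, no family of convex energies of bounded size does so. This separation uses no complexity assumption. Theorem~\ref{thm:fantope} shows where it matters most. For hyperplanes, a tight relaxation needs $\alpha_1^2\gtrsim\alpha_2$, whereas~\eqref{eq:lp} needs only $\alpha_1>\alpha_2$. When the codimension is large and $r$ is small, the simple modification~\eqref{eq:berhu} of REAPER tolerates a very small fraction of inliers.

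\subsection{Additional Results and Structure of the Paper}

In \S\ref{sec:additional} we place the known relaxations in our framework and draw consequences for finite samples. The proofs are in \S\ref{sec:proofs}, with three auxiliary lemmata deferred to the appendix. In \S\ref{sec:discussion} we discuss the scope of the results.

\section{Additional Theory}\label{sec:additional}

\subsection{The Known Relaxations as Convex Energies}

GMS uses $\ell(x,Q)=\|Qx\|$ on the symmetric matrices of trace $1$. Since $\E_{\mu_0}\|Qx\|\ge\|Q\|_F/D$, comparison with $I/D$ shows that minimizers of the expected energy have $\|Q\|_F\le2$ when $\tau\le1/2$. We may therefore add the constraint $\|Q\|_F\le3$.

Outlier Pursuit minimizes $\|Y\|_*+\lambda N^{-1/2}\sum_i\|x_i-y_i\|$ over matrices $Y$ with columns $y_i$. By the variational formula for the nuclear norm, this is equivalent to minimizing the empirical energy of
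\[
\ell(x,W)=\tfrac12\tr W+\max_{\|u\|\le\lambda}\big(u^Tx-\tfrac12u^TWu\big),\qquad W\succeq0,\quad\tr W\le2\lambda,
\]
with $W=(YY^T/N)^{1/2}$. Hence Theorem~\ref{thm:lower} applies with $n=D^2$ to REAPER, to GMS, and to Outlier Pursuit with any $\lambda$. These are the programs named in the conjecture of~\cite{LZ}.

\subsection{Consequences for Finite Samples}

\begin{proposition}\label{prop:finite}
Assume~\eqref{eq:tau}.
\begin{enumerate}
\item[(a)] For each of the measures in Theorem~\ref{thm:lower} and each $\varepsilon>0$, the empirical energy of $z^*$ is w.o.p.\ within $\varepsilon$ of its minimum.
\item[(b)] For each of GMS and REAPER, with $n=D^2$, there are $\mu\in\cH(\tau,r)$ and $\varepsilon>0$ such that w.o.p.\ every subspace in $G$ spanned by eigenvectors of an empirical minimizer is at distance at least $\varepsilon$ from $L_1^*$.
\end{enumerate}
\end{proposition}

By (a), a solver with any fixed accuracy may return the same point for all these measures, however large the sample is.

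\section{Verification of Theory}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Auxiliary Lemmata}

We use the following \emph{uniform law of large numbers}, which follows from Hoeffding's inequality on a finite net. Let $h(x,z)$ be bounded, Borel in $x$ and equicontinuous in $z$ on a compact set. Then for each $\varepsilon>0$ we have $\sup_z|\E_{\mu_N}h-\E_\mu h|\le\varepsilon$ w.o.p.

The \emph{margin} of a mixture $\mu=\alpha_0\mu_0+\alpha_1\mu_{L_1^*}+\bar\alpha\mu_\nu$ is $\alpha_1-\bar\alpha$. We put $e_\mu(L)=\E_\mu\dist(x,L)$. The next three lemmata are proved in the appendix. Inequality~\eqref{eq:growth} is a version of the estimate behind~\cite[Theorem 1.1]{LZ}.

\begin{lemma}\label{lem:sphere}
If $L,M\in G$ and $\bB$ is a linear map on $L$, then
\[
\E_{\mu_M}\|\bB P_Lx\|\le\E_{\mu_L}\|\bB x\|\qquad\text{and}\qquad\E_{\mu_L}\|\bB x\|\ge\|\bB\|_F/d.
\]
If $\mu$ has margin at least $\beta>0$, then
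\begin{equation}\label{eq:growth}
e_\mu(L)-e_\mu(L_1^*)\ge\frac{\beta}{2d}\|P_L-P_*\|_F.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:leverage}
Let $\pi$ be a probability measure on $G$, and let $V$ be a space of bounded Borel functions of dimension at most $n$. There is a set of $\pi$-measure at least $3/4$ on which
\[
|f-\pi(f)|\le8n\min_{c\in\R}\pi(|f-c|)\qquad\text{for all }f\in V.
\]
\end{lemma}

\begin{lemma}\label{lem:slice}
If $x\in\Sph$ and $P\in\cF$, then $P$ is a convex combination of projectors $P_M$, $M\in G$, that satisfy $x^TP_Mx=x^TPx$.
\end{lemma}

\subsubsection{Perturbations of a Projector}\label{sec:blocks}

Write $x=u+v$ with $u\in L_1^*$ and $v\perp L_1^*$, and write a symmetric matrix in the corresponding blocks:
\[
\Delta=\begin{pmatrix}-\bA&\bB^T\\ \bB&\bC\end{pmatrix},\qquad
\phi(x,\Delta):=\begin{cases}\|\bB x\|,&v=0,\\ -v^T(\bB u+\bC v)/\|v\|,&v\ne0.\end{cases}
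\]
The function $\phi$ is positively homogeneous and $1$-Lipschitz in $\Delta$. Now let $\Delta=P-P_*$ with $P\in\cF$. Then $\bA$ and $\bC$ are positive semidefinite and have the same trace $a$. Put $\bar B=\E_{\mu_{L_1^*}}\|\bB x\|$. From $x-Px=v-\Delta x$ and Lemma~\ref{lem:sphere} we get
\begin{equation}\label{eq:blocks}
\|x-Px\|-\|x-P_*x\|\ge\phi(x,\Delta),\qquad\|\Delta\|_F\le2(a+d\bar B).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}: Localization and Approximate Rank}

\subsubsection{Outline of the Proof}

We build nested sets $G=A_0\supseteq A_1\supseteq\cdots$ of candidate subspaces, together with points $z_i\in\cC$. If the minor subspaces can be arranged to make $z_i$ optimal for half of the candidates in $A_i$, we are done. Otherwise we find a difference of two losses that varies on $A_i$, and we choose $A_{i+1}$ so that this difference is almost constant on it. After $2n$ steps these differences form an almost triangular system. On the other hand, the outliers force the loss to be almost affine on the points involved, so the differences lie close to a space of dimension $n$. This is a contradiction.

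\subsubsection{Linearization at a Minimizer}

For $z\in\cC$, define a function on $G$ by $F^z(M)=\E_{\mu_M}\ell(x,z)$. Put $b=(1-\tau)/\tau$. For a probability measure $\sigma$ on $G$, let
\[
R_\sigma(z)=b\,\gamma(F^z)+\sigma(F^z).
\]
Then $\tau R_\sigma$ is the expected energy of $(1-\tau)\mu_0+\tau\mu_\sigma$.

\begin{lemma}\label{lem:linear}
Suppose that $z$ minimizes $R_\sigma$ on $\cC$.
\begin{enumerate}
\item[(a)] There is a bounded Borel map $g:G\to\R^n$ such that, for every $w\in\cC$, the function $F^w-F^z-\langle g,w-z\rangle$ is nonnegative on $G$ and its $\gamma$-integral is at most $(R_\sigma(w)-R_\sigma(z))/b$.
\item[(b)] If $\sigma=c\delta_L+(1-c)\nu$, then $z$ remains a minimizer when the probability measure $\nu$ is replaced by a suitable one supported on at most $n+1$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend each $w\mapsto F^w(M)$ to a convex Lipschitz function on $\R^n$ by infimal convolution with a multiple of the norm. The subdifferential of an integral of uniformly Lipschitz convex functions consists of the integrals of measurable selections of their subdifferentials~\cite[Theorem 2.7.2]{Cl}. Hence there are subgradients $g(M)$ at $z$ such that
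\begin{equation}\label{eq:first}
\big\langle(b\gamma+\sigma)(g),\,w-z\big\rangle\ge0\qquad\text{for all }w\in\cC.
\end{equation}
On the exceptional null set we take the subgradient of least norm. The function $h=F^w-F^z-\langle g,w-z\rangle$ is nonnegative, and~\eqref{eq:first} gives $R_\sigma(w)-R_\sigma(z)\ge(b\gamma+\sigma)(h)\ge b\gamma(h)$. This proves (a).

The vector $\nu(g)$ lies in the convex hull of $g(G)$. By Carath\'eodory's theorem it equals $\nu'(g)$ for some $\nu'$ supported on at most $n+1$ points. Replacing $\nu$ by $\nu'$ preserves~\eqref{eq:first}, which implies that $z$ is a minimizer.
\end{proof}

\subsubsection{Stable Points}\label{sec:stable}

Given Borel sets $G=A_0\supseteq\dots\supseteq A_i$ of positive measure, let $\pi_j$ be $\gamma$ conditioned on $A_j$. For a bounded Borel function $f$, define the seminorms
\[
[f]_j=\min_{c\in\R}\pi_j(|f-c|)=\max\big\{\pi_j(\varphi f):|\varphi|\le1,\ \pi_j(\varphi)=0\big\},\qquad\|f\|_i=\sum_{j=0}^i[f]_j.
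\]
Let $\Xi_i$ be the set of signed measures $\sum_{j\le i}\varphi_j\pi_j$ with $|\varphi_j|\le1$ and $\pi_j(\varphi_j)=0$. Then $\|f\|_i=\max_{\xi\in\Xi_i}\xi(f)$. We call $z$ \emph{$(i,t)$-stable for $\sigma$} if
\[
R_\sigma(z)\le R_\sigma(w)+t\|F^w-F^z\|_i\qquad\text{for all }w\in\cC.
\]

\begin{lemma}\label{lem:stable}
If $\sigma\ge t\sum_{j\le i}\pi_j$ and $z$ is $(i,t)$-stable for $\sigma$, then $z$ minimizes $R_{\sigma+\xi}$ for some $\xi\in t\,\Xi_i$. Moreover, $\sigma+\xi$ is a probability measure and $\sigma+\xi\le2\sigma$.
\end{lemma}

\begin{proof}
Every $\xi\in t\,\Xi_i$ has total mass $0$ and $|\xi|\le\sigma$, which gives the last sentence. Hence $R_{\sigma+\xi}(w)-R_{\sigma+\xi}(z)$ is convex and continuous in $w$. It is affine and weak$^*$ continuous in the density of $\xi$, which ranges over a weak$^*$ compact convex subset of $L^\infty(\gamma)$. Stability says that its $\min_w\max_\xi$ is $0$. By the minimax theorem~\cite{Si}, so is its $\max_\xi\min_w$.
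\end{proof}

\subsubsection{The Construction}

We use the constants
\[
T=2n,\quad\epsilon=\frac r{2T},\quad\eta=\frac\epsilon{2T},\quad J=\Big\lceil\frac{2^{12}n^4}r\Big\rceil,\quad\zeta=\frac4J,\quad\kappa=\frac1{4J},\quad\rho=\kappa^{T-1}.
\]
They satisfy
\begin{equation}\label{eq:const}
\zeta\le\frac{\eta}{64n^2},\qquad b\ge\frac{10\cdot4^Tn}{\eta\zeta\rho^2},\qquad b\rho\ge18n.
\end{equation}
The first inequality holds since $\eta=r/(16n^2)$. Together with $\zeta=16\kappa$, it bounds the right side of the second by $\frac12(2/\kappa)^{2T}$. Since $2/\kappa\le(16n)^4/r$, this is at most $1/(2\tau)\le b$ by~\eqref{eq:tau}. The third follows from the second.

Given $A_0,\dots,A_i$ with $i<T$, put $c_i=1-(i+1)\epsilon$ and
\[
\sigma_{i,L}=c_i\delta_L+\epsilon\sum_{j\le i}\pi_j,\qquad\sigma_i=\int\sigma_{i,L}\,d\pi_i(L).
\]
We write $R_{i,L}$ and $R_i$ for the corresponding energies. Since $c_i\ge1-r/2$, we have $1-c_i\le rc_i$. We maintain the property
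\begin{equation}\label{eq:invariant}
\gamma(A_i)\ge\kappa^i,\qquad z_i\text{ is $(i,2i\eta)$-stable for }\sigma_i.
\end{equation}
It holds for $i=0$ if $z_0$ minimizes $R_\gamma$. Note that it implies $\pi_i\le\gamma/\rho$.

\paragraph{Step 1: The stopping rule.}
By Lemma~\ref{lem:stable}, $z_i$ minimizes $R_{\hat\sigma_i}$, where $\hat\sigma_i=\sigma_i+\xi_i\le2\gamma/\rho$ and $\xi_i\in2i\eta\,\Xi_i$. Let $g_i$ be given by Lemma~\ref{lem:linear}(a), and define the nonnegative functions
\begin{align*}
\cE_i(w)&=R_{\hat\sigma_i}(w)-R_{\hat\sigma_i}(z_i),\\
\Gamma_i(L)&=\max_{w\in\cC}\big\{R_{i,L}(z_i)-R_{i,L}(w)-(2i+1)\eta\|F^w-F^{z_i}\|_i\big\}.
\end{align*}
Let $B_i$ consist of the $L\in A_i$ that satisfy $\Gamma_i(L)\le4\pi_i(\Gamma_i)$ and lie in the set of Lemma~\ref{lem:leverage} for $\pi_i$ and $V=\{\langle g_i,y\rangle:y\in\R^n\}$. By Markov's inequality, $\pi_i(B_i)\ge1/2$. Put $s_i=\sup_{B_i}\Gamma_i$.

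Suppose that $s_i=0$. Then $z_i$ is $(i,(2i+1)\eta)$-stable for $\sigma_{i,L}$ for every $L\in B_i$, and $(2i+1)\eta\le\epsilon$. By Lemmata~\ref{lem:stable} and~\ref{lem:linear}(b), $z_i$ minimizes $R_\sigma$ for some $\sigma=c_i\delta_L+(1-c_i)\nu$, with $\nu$ supported on at most $n+1$ points. Also $\gamma(B_i)\ge\kappa^T\ge r^{2n}(16n)^{-8n}$. So the theorem holds with $z^*=z_i$ and $B=B_i$. From now on we assume that $s_i>0$ at every step $i<T$.

\paragraph{Step 2: A function that varies on $A_i$.}
Choose $M_i\in B_i$ with $\Gamma_i(M_i)\ge s_i/2$, and let $w_i$ attain the maximum that defines $\Gamma_i(M_i)$. Put
\[
f_i=F^{w_i}-F^{z_i},\qquad a_i=[f_i]_i.
\]
We have $|\xi_i(f_i)|\le2i\eta\|f_i\|_i$ and
\[
R_{i,M_i}(w_i)-R_{i,M_i}(z_i)=\cE_i(w_i)-\xi_i(f_i)+c_i\big(f_i(M_i)-\pi_i(f_i)\big).
\]
Since $0<c_i\le1$, it follows that
\[
s_i/2+\eta\|f_i\|_i+\cE_i(w_i)\le\pi_i(f_i)-f_i(M_i).
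\]
Let $l=\langle g_i,w_i-z_i\rangle$ and $e=\pi_i(f_i-l)$. By Lemma~\ref{lem:linear}(a), $l\le f_i$ and $e\le\cE_i(w_i)/(b\rho)$. Using $M_i\in B_i$, $[l]_i\le a_i+e$ and $b\rho\ge18n$, we get
\[
\pi_i(f_i)-f_i(M_i)\le e+\pi_i(l)-l(M_i)\le e+8n(a_i+e)\le8na_i+\tfrac12\cE_i(w_i).
\]
Therefore
\begin{equation}\label{eq:key}
s_i+2\eta\|f_i\|_i+\cE_i(w_i)\le16na_i.
\end{equation}
In particular $a_i>0$. If $i=T-1$, the construction ends here.

\paragraph{Step 3: The next set and the next point.}
Let $c$ attain the minimum in $[f_i]_i$. The set $B_i\cap\{|f_i-c|\le4a_i\}$ has $\pi_i$-measure at least $1/4$. Divide $[c-4a_i,c+4a_i]$ into $J$ equal intervals, split this set according to the value of $f_i$, and let $A_{i+1}$ be the heaviest part. Then $\pi_i(A_{i+1})\ge\kappa$, and
\begin{equation}\label{eq:flat}
[f_i]_j\le\zeta a_i\qquad\text{for all }j>i.
\end{equation}
Let $z_{i+1}$ minimize $R_{i+1}(w)+(2i+2)\eta\|F^w-F^{z_i}\|_i$. By the triangle inequality and $\|\cdot\|_i\le\|\cdot\|_{i+1}$, property~\eqref{eq:invariant} holds for $i+1$.

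\paragraph{Step 4: The scale cannot grow quickly.}
Put $u_i=\|F^{z_{i+1}}-F^{z_i}\|_i$. We claim that
\begin{equation}\label{eq:scale}
\eta u_i\le s_i,\qquad s_{i+1}\le4s_i.
\end{equation}
For $L\in A_{i+1}$, the measure $\sigma_{i+1,L}$ is the average of $\sigma_{i,M}$ over $M\sim(c_{i+1}\delta_L+\epsilon\pi_{i+1})/c_i$, and this distribution is concentrated on $B_i$. Hence, for all $w\in\cC$,
\begin{equation}\label{eq:mix}
R_{i+1,L}(z_i)-R_{i+1,L}(w)\le s_i+(2i+1)\eta\|F^w-F^{z_i}\|_i.
\end{equation}
The choice of $z_{i+1}$ gives
\begin{equation}\label{eq:descent}
(2i+2)\eta u_i\le R_{i+1}(z_i)-R_{i+1}(z_{i+1}).
\end{equation}
Averaging~\eqref{eq:mix} over $\pi_{i+1}$ with $w=z_{i+1}$ and comparing with~\eqref{eq:descent} yields $\eta u_i\le s_i$. Next, \eqref{eq:mix} and the triangle inequality give
\[
\Gamma_{i+1}(L)\le R_{i+1,L}(z_{i+1})-R_{i+1,L}(z_i)+s_i+(2i+1)\eta u_i.
\]
By~\eqref{eq:descent}, the $\pi_{i+1}$-average of the right side is at most $s_i$. Thus $s_{i+1}\le4\pi_{i+1}(\Gamma_{i+1})\le4s_i$.

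\subsubsection{Conclusion of Theorem~\ref{thm:lower}}

We now linearize all the $f_i$ at the last point $\bar z=z_{T-1}$. Let $w\in\{z_i,w_i\}$. By~\eqref{eq:key}, \eqref{eq:scale} and $4^T\ge16$,
\[
[F^w-F^{\bar z}]_0\le\|f_i\|_i+\sum_{k=i}^{T-2}u_k\le\frac{8na_i}\eta+\frac{4^{T-1}s_i}{3\eta}\le\frac{2\cdot4^Tna_i}\eta.
\]
The measure $\hat\sigma_{T-1}-\hat\sigma_i$ has mass $0$ and density at most $2/\rho$ in absolute value. Since $z_i$ minimizes $R_{\hat\sigma_i}$,
\begin{align*}
\cE_{T-1}(w)&=R_{\hat\sigma_i}(w)-R_{\hat\sigma_i}(\bar z)+(\hat\sigma_{T-1}-\hat\sigma_i)(F^w-F^{\bar z})\\
&\le\cE_i(w)+\frac2\rho[F^w-F^{\bar z}]_0\le\frac{5\cdot4^Tna_i}{\eta\rho}.
\end{align*}
Put $l_i=\langle g_{T-1},w_i-z_i\rangle$. Apply Lemma~\ref{lem:linear}(a) at $\bar z$ to both $w_i$ and $z_i$. With~\eqref{eq:const}, this gives
\begin{equation}\label{eq:approx}
\pi_j(|f_i-l_i|)\le\frac{10\cdot4^Tna_i}{\eta\rho^2b}\le\zeta a_i\qquad\text{for }0\le i,j<T.
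\end{equation}

Choose $\varphi_j$ with $|\varphi_j|\le1$, $\pi_j(\varphi_j)=0$ and $\pi_j(\varphi_jf_j)=a_j$. Define two $2n\times2n$ matrices by
\[
\bH_{ij}=\mathbf 1_{j\le i}\,\pi_j(\varphi_jf_i)/a_i,\qquad\bH'_{ij}=\pi_j(\varphi_jl_i)/a_i.
\]
The matrix $\bH$ is triangular with unit diagonal. By~\eqref{eq:key}, its rows have $\ell_1$ norm at most $8n/\eta$, so $\|\bH\|_F^2\le128n^3/\eta^2$. The matrix $\bH'$ has rank at most $n$. By~\eqref{eq:flat} and~\eqref{eq:approx}, it differs from $\bH$ by at most $2\zeta$ in every entry. Hence the squares of the $n$ smallest singular values of $\bH$ sum to at most $16n^2\zeta^2$. We apply the inequality of arithmetic and geometric means to each half of the squared singular values and obtain
\[
1=(\det\bH)^2\le\Big(\frac{128n^2}{\eta^2}\Big)^n\big(16n\zeta^2\big)^n\le(2n)^{-n},
\]
by~\eqref{eq:const}. This contradiction shows that $s_i=0$ at some step, and proves the theorem.\qed

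\subsection{Proof of Proposition~\ref{prop:finite}}

Part (a) is the uniform law of large numbers. In part (b), both programs minimize $\E_\mu\|Qx\|$ over a convex set of symmetric matrices with a fixed positive trace, where $Q=I-P$ for REAPER. The minimizer is unique. Indeed, if $Q$ and $Q'$ are minimizers, then $Qx$ and $Q'x$ are parallel for all $x$, because $\alpha_0>0$. Symmetric matrices with this property are proportional, so $Q=Q'$.

The minimizer is not a scalar matrix. The feasible scalar matrix lies in the relative interior, and the gradient there is $\E_\mu xx^T$. This gradient is not scalar, because the quadratic form of $\sum_{i\ge1}\alpha_iP_{L_i^*}$ is at least $\alpha_1$ on unit vectors in $L_1^*$ and at most $r\alpha_1$ on unit vectors orthogonal to $L_1^*$.

So the matrix $Q^*$ given by Theorem~\ref{thm:lower} commutes with $P_L$ only for a $\gamma$-null set of $L$. Take $L\in B$ outside this set, and the corresponding $\mu$. Then $QP_M\ne P_MQ$ for all $(Q,M)$ near $(Q^*,L)$. By uniqueness, convexity and the uniform law of large numbers, w.o.p.\ all empirical minimizers are near $Q^*$.\qed

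\subsection{Proof of Theorem~\ref{thm:upper}: From Adaptive Averages to One Convex Energy}\label{sec:upper}

A \emph{scheme} is a finite sequence of bounded continuous functions $f_j(x,z_{<j})$, $1\le j\le k$, with values in $\R^{n_j}$, where $z_{<j}=(z_1,\dots,z_{j-1})$. Its \emph{answers} on $\mu$ are defined recursively by $z_j=\E_\mu f_j(x,z_{<j})$. We first locate $L_1^*$ approximately by a short scheme. We then encode the scheme in a single convex energy, whose last block makes the recovery exact. Throughout, $\theta=(1-r)/(1+r)$.

\subsubsection{A Scheme that Converges at a Factorial Rate}

\begin{proposition}\label{prop:scheme}
Let $T$ be a positive integer and let $\sqrt{2d}\,T^{-T/2}\le s_*\le1$. There are a scheme with $\sum_jn_j\le C(D,r)T$ and a continuous function $Z$ with values in the symmetric matrices such that $\|Z(z)-P_*\|_F\le s_*$ for the answers $z$ on every $\mu\in\cH(t,r)$ with $t\ge\tau$.
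\end{proposition}

\begin{proof}
We work with the larger family $\mu=(1-t)\mu_0+\frac t{1+r}(\mu_{L_1^*}+r\mu_\nu)$, where $t\in[\tau,1]$ and $\nu$ is any probability measure on $G$. The parameters $(t,L_1^*,\nu)$ form a compact set, and the margin is $t\theta$.

\emph{Removing most outliers.} First ask for $e_\mu(L)$ on a fixed finite $\theta/(8d)$-net of $G$. Let $\omega$ be the difference between the largest and the smallest answer. Since $e_{\mu_0}$ is constant, $e_\mu$ is $t$-Lipschitz and $\omega\le t$. Some subspace is at distance at least $1$ from $L_1^*$, so~\eqref{eq:growth} gives $\omega\ge t\theta/(4d)$. Put
\[
\hat t=\min\{1,4d\omega/\theta\}\in[t,4dt/\theta],\qquad\tilde\mu=\big(\mu-(1-\hat t\,)\mu_0\big)/\hat t.
\]
Then $\tilde\mu$ is a probability mixture with the same $L_1^*$ and with margin at least $\beta_0=\theta^2/(4d)$. We can ask for any $\tilde\mu(f)$, since it is the $\mu$-average of $(f-(1-\hat t\,)\mu_0(f))/\hat t$.

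Now perform $T$ rounds. Each round starts with a pair $(L,s)$ such that $\|P_L-P_*\|_F\le s$ and $s_*\le s\le\sqrt{2d}$. Initially $L$ is any fixed subspace and $s=s_0=\sqrt{2d}$. Put $\kappa=\sqrt{\beta_0}/(9d)$ and $h=\kappa\beta_0/(6d)$. Fix a finite $h$-net $\mathcal N$ of the skew-symmetric matrices of Frobenius norm at most $2$.

\emph{First half of a round.} Ask for $e_{\tilde\mu}(L_X)$, where $L_X=\exp(sX)L$ and $X\in\mathcal N$. Rotating through the principal angles gives $L_1^*=\exp(Y)L$ with $Y$ skew-symmetric and $\|Y\|_F\le\frac\pi2s$. The exponential is $1$-Lipschitz on skew-symmetric matrices, so some $L_X$ is within $2sh$ of $L_1^*$. Let $S$ be the average of the $P_{L_X}$ with weights proportional to
\[
\Big(sh+\min_{X'\in\mathcal N}e_{\tilde\mu}(L_{X'})-e_{\tilde\mu}(L_X)\Big)_+.
\]
A positive weight implies $e_{\tilde\mu}(L_X)-e_{\tilde\mu}(L_1^*)\le3sh$. By~\eqref{eq:growth}, $\|S-P_*\|_F\le\kappa s$.

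\emph{Second half of a round.} Ask for the trimmed covariance
\[
\Sigma=\E_{\tilde\mu}\,\chi(x)\,xx^T,\qquad\chi(x)=\min\Big\{1,\Big(2-\frac{\|x-Sx\|}{\kappa s}\Big)_+\Big\}.
\]
Write $\delta(x)=\dist(x,L_1^*)$. Then $\chi=1$ on $L_1^*$, and $\chi=0$ where $\delta\ge3\kappa s$. Let $\lambda$ be the sum of the $m$ smallest eigenvalues of $\Sigma$. We have
\begin{equation}\label{eq:trim}
\Sigma\succeq\frac{\beta_0}dP_*,\qquad\lambda\le\tr\big((I-P_*)\Sigma\big)\le\E_{\tilde\mu}\,\delta^2\mathbf 1_{\delta<3\kappa s}\le9\kappa^2s^2<\frac{\beta_0}d.
\end{equation}
Thus the $d$ largest eigenvalues are strictly larger than the others. Their eigenspace $L'$ satisfies
\[
\lambda=\tr\big((I-P_{L'})\Sigma\big)\ge\frac{\beta_0}{2d}\|P_{L'}-P_*\|_F^2.
\]
The next round starts with $L'$ and $s'=\max\{s_*,\sqrt{2d\lambda/\beta_0}\}$. By~\eqref{eq:trim}, $s'\le\max\{s_*,s/2\}$.

\emph{The rate.} The point is that $\tilde\mu$ cannot have much mass at each of many different scales. Let $s_j$ be the radius after $j$ rounds, and suppose that $s_T>s_*$. Then $s_j>s_*$ and $s_{j+1}\le s_j/2$ for all $j<T$. By~\eqref{eq:trim}, summing a geometric series for each $x$,
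\[
\sum_{j<T}\frac{s_{j+1}^2}{s_j^2}\le\frac{2d}{\beta_0}\,\E_{\tilde\mu}\sum_{j<T}\frac{\delta^2}{s_j^2}\mathbf 1_{\delta<3\kappa s_j}\le\frac{2d}{\beta_0}\cdot9\kappa^2\cdot\frac43<1.
\]
The product of these $T$ ratios is therefore at most $T^{-T}$. This gives $s_T\le s_0T^{-T/2}\le s_*$, a contradiction. Hence $s_T=s_*$, and we let $Z$ be the projector onto the last subspace.

\emph{Continuity.} By induction, the answers depend continuously on $(t,L_1^*,\nu)$, so the possible lists of answers form a compact set at each stage. On this set the next function is continuous, because all denominators are positive and the eigenvalue gap is strict. Tietze's theorem extends these functions, and $Z$, to all values of $z$.
\end{proof}

\subsubsection{Encoding the Scheme in a Convex Energy}

Put $\beta=\tau\theta$ and apply Proposition~\ref{prop:scheme} with $s_*=\beta/(32d)$. We may take $T\le C(D,r)\log(1/\tau)/\log\log(1/\tau)$. Let $\cC_j$ be a cube containing the $1$-neighborhood of the range of $f_j$. Fix $0<\varepsilon<1$, to be chosen below. Take polynomials $\tilde f_j$ and $\tilde Z$ within $\varepsilon$ of $f_j$ and $Z$ on $\Sph\times\prod_j\cC_j$. On $\cC=\prod_j\cC_j\times\cF$, define
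\begin{equation}\label{eq:energy}
\ell(x,(z,P))=\sum_{j=1}^k\Lambda^{k+1-j}\|z_j-\tilde f_j(x,z_{<j})\|^2+\|P-2\tilde Z(z)\|_F^2+\|x-Px\|.
\end{equation}
Regard $P$ as $z_{k+1}$ and $2\tilde Z$ as $\tilde f_{k+1}$. The second derivative of $\|z_j-\tilde f_j\|^2$ in a direction $y$ is
\[
2\|y_j-\partial_y\tilde f_j\|^2-2\langle z_j-\tilde f_j,\partial_y^2\tilde f_j\rangle\ge\|y_j\|^2-C\sum_{i<j}\|y_i\|^2,
\]
where $C$ does not depend on $\Lambda$. So~\eqref{eq:energy} is convex when $\Lambda$ is large.

Let $(z,P)$ minimize the empirical energy. Replace one block $z_j$, $j\le k$, by $\E_{\mu_N}\tilde f_j(x,z_{<j})\in\cC_j$. The earlier terms do not change. The $j$th term drops by $\Lambda^{k+1-j}\|z_j-\E_{\mu_N}\tilde f_j\|^2$, and the later terms change by at most $C\Lambda^{k-j}$. Hence $\|z_j-\E_{\mu_N}\tilde f_j\|^2\le C/\Lambda\le\varepsilon^2$ when $\Lambda$ is large. By the uniform law of large numbers, w.o.p.
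\[
\|z_j-\E_\mu f_j(x,z_{<j})\|\le3\varepsilon\qquad\text{for all }j\le k.
\]
By uniform continuity and induction on $j$, the distance from such a $z$ to the exact answers tends to $0$ with $\varepsilon$, uniformly in $\mu$. We choose $\varepsilon$, and then $\Lambda$, so that this forces
\begin{equation}\label{eq:anchor}
\|\tilde Z(z)-P_*\|_F\le\beta/(16d).
\end{equation}

\subsubsection{Conclusion of Theorem~\ref{thm:upper}}

Given $z$, the matrix $P$ minimizes $\|P-2\tilde Z\|_F^2+\E_{\mu_N}\|x-Px\|$ over $\cF$. We use the notation of \S\ref{sec:blocks} with $\Delta=P-P_*$. The mean of $\phi$ under $\mu_{L_1^*}$ is $\bar B$. Under any $\mu_M$ it is at least $-\bar B-a$, by Lemma~\ref{lem:sphere} and the bound $\phi\ge-\|\bB u\|-a$. Under $\mu_0$ it is at least $-a$, since the term with $\bB$ is odd in $u$. Thus $\E_\mu\phi\ge\beta\bar B-a$. By the uniform law of large numbers and homogeneity, w.o.p.
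\[
\E_{\mu_N}\phi\ge\beta\bar B-a-\frac\beta{8d}\|\Delta\|_F\qquad\text{for all }P\in\cF.
\]
By~\eqref{eq:anchor} and $\langle\Delta,P_*\rangle=-a$,
\[
\|P-2\tilde Z\|_F^2-\|P_*-2\tilde Z\|_F^2\ge2\langle\Delta,P_*-2\tilde Z\rangle\ge2a-\frac\beta{4d}\|\Delta\|_F.
\]
By~\eqref{eq:blocks}, the objective at $P$ exceeds the objective at $P_*$ by at least
\[
a+\beta\bar B-\frac{3\beta}{8d}\|\Delta\|_F\ge\frac\beta{8d}\|\Delta\|_F.
\]
Hence $P=P_*$. The same argument with $\mu$ in place of $\mu_N$ applies to the expected energy.\qed

\subsection{Proof of Theorem~\ref{thm:fantope}: Symmetry Arguments}

In this section $c$ and $C$ are positive constants that depend only on $D$. For part (a), we show that the outliers force the loss to be close to least squares, and that a minor subspace then displaces the minimizer. We may assume in that part that $\tau\le1/2$.

\subsubsection{Reduction to a Perturbation of Least Squares}

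Averaging $\ell(Ox,OPO^T)$ over the orthogonal group preserves the hypothesis, so we assume that $\ell$ is invariant. The center $\bar P=(d/D)I$ is in the relative interior of $\cF$. Average a subgradient of $\ell(x,\cdot)$ at $\bar P$ over the stabilizer of $x$. The result is $-\lambda xx^T$ plus a multiple of $I$, and by invariance one $\lambda$ serves for all $x$. Thus, up to an additive constant,
\[
\ell(x,P)=-\lambda\,x^TPx+\psi(x,P),\qquad\psi\ge0,\quad\psi(x,\bar P)=0,
\]
with $\psi$ invariant and convex in $P$. On projectors, $\psi(x,P_L)=\Psi(q)$, where $q=\dist(x,L)^2$. The function $\vartheta\mapsto\Psi(\sin^2\vartheta)$ is Lipschitz.

Fix $L$ and put $P_t=(1-t)P_L+t\bar P$. By convexity, $\psi(x,P_t)\le\psi(x,P_L)$. Tightness for $\mu=(1-\tau)\mu_0+\tau\mu_L$ gives
\[
0\le\E_\mu[\psi(x,P_L)-\psi(x,P_t)]<\lambda\tau t\,m/D\qquad\text{for }0<t\le1.
\]
So $\lambda>0$, and we normalize $\lambda=1$. It follows that
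\begin{equation}\label{eq:inward}
\E_{\mu_0}[\psi(x,P_L)-\psi(x,P_t)]\le2\tau t,\qquad\text{and in particular}\qquad\E_{\mu_0}\Psi(q)\le2\tau.
\end{equation}

\subsubsection{A Pointwise Bound on the Perturbation}

We claim that
\begin{equation}\label{eq:pointwise}
\Psi(q)-\Psi(0)\le C\tau\,q^{1-m/2}\qquad\text{for }0<q\le q_0:=1/(4D).
\end{equation}

\emph{The case $m\ge2$.} By Lemma~\ref{lem:slice} and convexity, $\psi(x,P_t)\le\Psi(q_t)$, where $q_t=1-x^TP_tx=q+t(m/D-q)$. So the first integrand in~\eqref{eq:inward} is at least $(\Psi(q)-\Psi(q_t))_+$. Under $\mu_0$, the variable $q$ has density at least $cq^{m/2-1}$ on $(0,2q_0]$. Dividing by $t$ and applying Fatou's lemma as $t\to0$, we get
\[
\int_0^{2q_0}(-\Psi'(y))_+\,y^{m/2-1}\,dy\le C\tau.
\]
By~\eqref{eq:inward}, some $q_1\in[q_0,2q_0]$ has $\Psi(q_1)\le C\tau$. Hence $\Psi(q)\le\Psi(q_1)+\int_q^{q_1}(-\Psi')_+\le C\tau q^{1-m/2}$. Since $\Psi(0)\ge0$, this proves~\eqref{eq:pointwise}.

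\emph{The case $m=1$.} Let $w$ be a unit normal of $L$. Put $\Phi(y)=\Psi(y^2)$ and $U(x)=\Phi(\langle x,w\rangle)$, a Lipschitz function on $\Sph$. Let $S_\vartheta U(x)$ be the mean of $U$ over the points at angle $\vartheta$ from $x$. The hyperplanes whose normals are at angle $\vartheta$ from $w$ have mean projector $P_t$ with $t=D\sin^2\vartheta/(D-1)$. Convexity, and the reflection that exchanges $x$ and $w$, therefore give $\psi(x,P_t)\le S_\vartheta U(x)$ for small $\vartheta$. Since $U-S_\vartheta U$ has mean zero, \eqref{eq:inward} implies $\E_{\mu_0}|U-S_\vartheta U|\le4\tau t$.

The operator $S_\vartheta$ is self-adjoint. For smooth $h$, the quotient $(S_\vartheta h-h)/\vartheta^2$ converges uniformly to the Laplacian of $h$ divided by $2(D-1)$. Therefore $|\E_{\mu_0}\langle\nabla U,\nabla h\rangle|\le C\tau\|h\|_\infty$. Taking $h(x)=H(\langle x,w\rangle)$ with $H$ smooth and $H(0)=0$, we obtain
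\[
\Big|\int_{-1}^1\Phi'(y)H'(y)(1-y^2)^{(D-1)/2}\,dy\Big|\le C\tau\int_{-1}^1|H'(y)|\,dy.
\]
So $|\Phi'|\le C\tau$ almost everywhere on $[-1/2,1/2]$, which proves~\eqref{eq:pointwise}.

\subsubsection{Conclusion of Part (a)}

Let $0<s\le\sqrt{q_0}$, let $W:L\to L^\perp$ be uniform in the Frobenius unit ball, and let $L'=\{u+sWu:u\in L\}$. For $x\in L\cap\Sph$, the number $q'=\dist(x,L')^2$ lies between $s^2\|Wx\|^2/2$ and $s^2\|Wx\|^2$. Hence $\Delta=P_{L'}-P_L$ satisfies $\|\Delta\|_F\ge s\|W\|_F$.

Given $W$, let $\nu$ have density $1+\langle P_M,\Delta\rangle/(\sqrt d\,\|\Delta\|_F)\in[0,2]$ with respect to $\gamma$. Since $\tr\Delta=0$, this is a probability measure. The projectors $P_M$ span the symmetric matrices, so
\[
\E_{\mu_\nu}x^T\Delta x=\frac{\int\langle P_M,\Delta\rangle^2\,d\gamma(M)}{d^{3/2}\|\Delta\|_F}\ge c\|\Delta\|_F.
\]
Also $\E_{\mu_\nu}\psi(x,P_{L'})\le4\tau$, by~\eqref{eq:inward} and $\mu_\nu\le2\mu_0$.

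Take $L_1^*=L$ and $\alpha_2=r\alpha_1$. Compare the energies of $P_L$ and $P_{L'}$, and average over $L_2^*\sim\nu$. The outlier terms cancel by invariance, so tightness yields
\[
cr\|\Delta\|_F\le\E_{\mu_L}\big[q'+\Psi(q')-\Psi(0)\big]+4r\tau.
\]
For fixed $x$, the vector $Wx$ has a bounded density on the unit ball of $L^\perp$, so $\E_W\|Wx\|^{2-m}\le C$. Averaging over $W$ and using~\eqref{eq:pointwise}, we find
\[
crs\le s^2+C\tau s^{2-m}+4r\tau.
\]
Choose $s=\min\{c/2,\sqrt{q_0}\}\,r$. Since $r\le r^{2-m}$, this gives $r^2\le C\tau r^{2-m}$, which is part (a).

\subsubsection{Proof of Part (b)}

Put $s=5r$, so that $s^2\le1/d$, and let $p_s=\mu_0\{\dist(x,L_1^*)<s\}$. Then $p_s\le Cs^m$, and by assumption $p_s\le\tau/8$. In the notation of \S\ref{sec:blocks}, the loss~\eqref{eq:berhu} satisfies $\ell(x,P)-\ell(x,P_*)\ge\phi_s(x,\Delta)$, where
\[
\phi_s(x,\Delta)=\begin{cases}\frac12\big(s\|\bB x\|+x^T\bA x\big),&v=0,\\ s\,\phi(x,\Delta),&0<\|v\|<s,\\ -x^T\Delta x,&\|v\|\ge s.\end{cases}
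\]
The mean of $\phi_s$ under $\mu_{L_1^*}$ is $\frac12(s\bar B+a/d)$. Since $\phi_s\ge-2\|\bB u\|-v^T\bC v-s^2a$ everywhere, its mean under any $\mu_M$ is at least $-2\bar B-2a/d$. Under $\mu_0$, the mean of $x^T\Delta x$ is zero and the terms with $\bB$ are odd in $u$. Hence
\[
\E_{\mu_0}\phi_s=\E_{\mu_0}\mathbf 1_{\|v\|<s}\Big(-u^T\bA u+v^T\bC v-\frac{s\,v^T\bC v}{\|v\|}\Big)\ge-\frac{2p_sa}d.
\]
We add the three estimates and use $r\le0.1$, $\alpha_1\ge\tau/1.1$ and~\eqref{eq:blocks}:
\[
\E_\mu\phi_s\ge\frac{\alpha_1r}2\bar B+\Big(0.3\,\alpha_1-\frac\tau4\Big)\frac ad\ge c\,\tau r\,\|\Delta\|_F.
\]
This proves tightness. Since $\phi_s$ is homogeneous and Lipschitz in $\Delta$, w.o.p.\ the same bound holds for $\mu_N$ and all $P\in\cF$, with $c/2$ in place of $c$.\qed

\section{Discussion}\label{sec:discussion}

We have shown that the theorem of Lerman and Zhang, which allows several subspaces and any fraction of outliers, has no counterpart for convex energies of bounded size. We close with the limits of this statement.

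\subsection{The Role of the Minor Subspaces}

Both lower bounds use the minor subspaces, and they must. Letting $r\to0$ in Theorem~\ref{thm:fantope}(b) shows that for $K=1$ a convex loss tuned to $\tau$ succeeds for every $\tau$. Some tuning is needed even then. If one invariant energy on $\cF$ is tight for $K=1$ and all $\tau$, then~\eqref{eq:inward} forces $\psi=0$, so it is the least squares energy.

\subsection{Beyond Subspaces}

The proof of Theorem~\ref{thm:lower} uses no geometry. It needs only that the outlier distribution is the average of the component distributions under a non-atomic probability measure. It therefore also applies, for example, to locating the majority atom of a discrete distribution hidden in uniform clutter.

\subsection{What Remains Open}

Theorem~\ref{thm:lower} is not a bound on running time. It does not cover losses that are chosen after seeing the data or that couple several data points. For exact minimizers of the empirical energy, we derived failure only for GMS and REAPER; for general energies, the finite-sample statement concerns approximate minimizers.

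The energy in Theorem~\ref{thm:upper} serves to show sharpness and is not practical. It is badly conditioned, and our $C(D,r)$ is at least exponential in $D$. We do not know the correct dependence of $n^*(\tau,r)$ on $D$. We also do not know whether the exponent $D-d$ of Theorem~\ref{thm:fantope} persists when a minimizer in $\cF$ may be rounded to its top eigenspace.

\appendix
\section{Supplementary Details}

\subsection{Proof of Lemma~\ref{lem:sphere}}

The map $P_L:M\to L$ is a contraction between spaces of equal dimension, so it is a convex combination of isometries. The triangle inequality gives the first claim. For unit $x$ we have $\|\bB x\|\ge x^T(\bB^T\bB)^{1/2}x$, and the mean of the right side is $\|\bB\|_*/d\ge\|\bB\|_F/d$. This is the second claim.

For~\eqref{eq:growth}, note that $\dist(x,L_1^*)\le\dist(x,L)+\|(I-P_*)P_Lx\|$. By the first claim, for every $M$,
\[
e_{\mu_M}(L_1^*)-e_{\mu_M}(L)\le e_{\mu_L}(L_1^*)=e_{\mu_{L_1^*}}(L).
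\]
The equality holds because both sides are the same function of the principal angles. Since $e_{\mu_0}$ is constant, the left side of~\eqref{eq:growth} is at least $\beta e_{\mu_{L_1^*}}(L)$. By the second claim, this is at least $\beta\|(I-P_L)P_*\|_F/d=\beta\|P_L-P_*\|_F/(\sqrt2\,d)$.

\subsection{Proof of Lemma~\ref{lem:leverage}}

By Auerbach's lemma, the subspace $\{f-\pi(f):f\in V\}$ of $L^1(\pi)$ has a basis $h_1,\dots,h_k$ of unit vectors, $k\le n$, in which the coefficients of each element are bounded by its norm. Since $V$ has finite dimension, outside a single null set we have
\[
|f-\pi(f)|\le\pi(|f-\pi(f)|)\sum_j|h_j|\qquad\text{for all }f\in V.
\]
By Markov's inequality, $\sum_j|h_j|\le4n$ on a set of measure at least $3/4$. Finally, $\pi(|f-\pi(f)|)\le2\pi(|f-c|)$ for every $c$.

\subsection{Proof of Lemma~\ref{lem:slice}}

It suffices to show that every extreme point $P'$ of $\{P'\in\cF:x^TP'x=x^TPx\}$ is a projector. If $P'$ is not a projector, it has at least two eigenvalues in $(0,1)$, because its trace is an integer. The traceless symmetric matrices supported on a plane spanned by two corresponding eigenvectors form a space of dimension $2$. This space contains some $E\ne0$ with $x^TEx=0$. Then $P'\pm\varepsilon E$ belong to the set for small $\varepsilon$, so $P'$ is not extreme.

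\end{document}
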